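# A Maximum Principle for Influence in Over-parameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can one training point change the predictions of a neural network? We answer this question in the neural tangent kernel (NTK) regime. For every sufficiently deep ReLU network with an input bias, we prove an exact maximum principle: **deleting a training point changes no prediction by more than it changes the prediction at that point.** This holds for every set of unit-norm inputs, in every dimension, for every convex loss and every regularization strength. The worst-case influence of a point therefore equals its self-influence, or memorization. At all depths, including two-layer networks, the principle holds up to an absolute constant. It extends to groups of points and, in time-integrated form, to gradient flow. It also shows that the kriging weights of the Laplace kernel always lie in $[-1,1]$, whereas smoother kernels admit no bound. As applications, we bound the error of the inverse-Hessian influence estimate at the worst test point without assumptions on the data, and prove that influential samples must increase model complexity.

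## 1 Introduction

Influence functions (IFs) were introduced to measure the largest effect that one observation can have on an estimator (Hampel 1974). In machine learning they are used to trace a prediction back to the training data (Koh and Liang 2017). They are evaluated one test point at a time. Deciding whether a point is safe to delete, or how much harm a wrong label can do, requires control over all test points, including those far from the data.

Zhang and Zhang (2022) showed that, for a wide ReLU network, the effect of deleting $\mathbf x_i$ on the prediction at $\mathbf x$ is a coefficient $\alpha(\mathbf x_i,\mathbf x)$ times a leave-one-out residual. They argue informally that this coefficient is smaller than 1, and their finer error bounds assume that it is spread evenly over the training points. For a general kernel no such bound holds. Two nearby inputs with different labels force a steep slope, which the model can extrapolate to an arbitrarily large value.

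The worst-case influence of a point is at least its influence on its own prediction. We prove that for deep ReLU networks the two are equal, whatever the geometry of the data. Our contributions are as follows:

- We prove the maximum principle for ReLU NTKs (Theorem 1). The constant is exactly 1 beyond a fixed depth, and is bounded over all depths. It does not depend on the data, dimension, loss or regularization.
- We give a general criterion: the exact principle holds whenever the normalized kernel matrices satisfy $\mathbf K\circ\mathbf K\preceq2\mathbf K$ (Theorem 2). We verify it for deep ReLU networks (Theorem 3) and determine which Matérn kernels obey the principle (Corollary 1).
- We apply the principle to three questions studied by Zhang and Zhang: the error of the inverse-Hessian-vector product (IHVP) method, the complexity of influential samples, and influence during training (Theorems 4–6).

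All results concern infinite-width predictors.

## 2 Related Works

### Influence Functions and Memorization

Basu, Pope and Feizi (2021) found that IHVP estimates are often inaccurate for neural networks. Zhang and Zhang (2022) related their error to regularization and data density in the NTK regime. Rubinstein and Hopkins (2026) gave bounds for convex problems under local conditions, which are nearly tight for logistic regression with Gaussian features. These works ask how well an estimate approximates retraining. We ask how large the effect of retraining can be, and where it is largest.

Feldman and Zhang (2020) treat the self-influence of a point as its memorization, and estimate it separately from its influence on test points. Uniform stability (Bousquet and Elisseeff 2002) bounds influence on all test points, but the bound is proportional to $1/\lambda$ and diverges under weak regularization.

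### NTK and Kernel Interpolation

Wide networks are described by the NTK (Jacot, Gabriel and Hongler 2018). Deep ReLU NTKs and the Laplace kernel have the same reproducing kernel Hilbert space (RKHS) on the sphere (Chen and Xu 2021; Bietti and Bach 2021). Equivalence of norms does not by itself control individual interpolation weights. Uniform bounds on these weights are known for quasi-uniform points (De Marchi and Schaback 2010; Hangelbroek, Narcowich and Ward 2010), with constants that depend on the dimension and the spacing of the points.

The classical maximum principles of potential theory apply to kernel matrices whose inverses have nonpositive off-diagonal entries (Dellacherie, Martínez and San Martín 2014). We need no such sign condition. The closest work in spirit is that of Mayboroda and Maz'ya (2009, 2014), who bound derivatives of polyharmonic functions on arbitrary domains of a fixed dimension. Appendix C adapts their idea of a weighted positivity inequality. We know of no earlier version of the exact, dimension-free principle.

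We also use singularity analysis of the NTK, as Chen and Xu do. The leading large-depth behavior of the NTK at a fixed angle is known (Hayou, Doucet and Rousseau 2019; Huang et al. 2020). Theorem 3 needs estimates that are uniform over complex angles.

## 3 Preliminaries

### Notations

Let $[n]=\{1,\dots,n\}$, and let $\circ$ be the entrywise product of matrices. Products of kernels are pointwise. We write $F\preceq G$ if $G-F$ is positive semidefinite (PSD), and $F\lesssim G$ if $F\preceq CG$ for a constant $C$. Products of PSD kernels are PSD by the Schur product theorem. For a function $h$, the symbols $h$ and $h'$ inside a kernel expression mean $h(\mathbf x)$ and $h(\mathbf x')$.

### Network Models and Their Kernels

Inputs lie on the unit sphere of $\mathbb R^d$, and $\|\cdot\|_\infty$ is the supremum over this sphere. The bias is included by feeding $(\mathbf x,1)/\sqrt2$ to a fully connected ReLU network. Put $t=\mathbf x^\top\mathbf x'$, $s=(1+t)/2$, and
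$$\kappa_0(s)=1-\frac{\arccos s}{\pi},\qquad \kappa_1(s)=s\kappa_0(s)+\frac{\sqrt{1-s^2}}{\pi}.$$
The NTK with $L\ge1$ hidden layers is $\Theta_L$, where
$$\Sigma_0=\Theta_0=s,\qquad \Sigma_{l+1}=\kappa_1(\Sigma_l),\qquad \Theta_{l+1}=\kappa_0(\Sigma_l)\Theta_l+\Sigma_{l+1}.\tag{1}$$
We normalize it as $K_L=\Theta_L/(L+1)$, which only rescales regularization and time. The two-layer model of Zhang and Zhang trains only the first layer. On these inputs its normalized kernel is $K_*=s\kappa_0(s)$.

We call $K_*,K_1,K_2,\dots$ the *ReLU kernels*. They have unit diagonal and are strictly positive definite (Lemma 3).

### Training and Deletion

Let $\mathbb H$ be the RKHS of $K$. Given inputs $\mathbf x_1,\dots,\mathbf x_n$, convex losses $\ell_j:\mathbb R\to\mathbb R$ and $\lambda>0$, the predictor is
$$f=\arg\min_{h\in\mathbb H}\ \sum_{j=1}^n\ell_j(h(\mathbf x_j))+\frac\lambda2\|h\|_{\mathbb H}^2 .\tag{2}$$
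By $\lambda=0$ we mean minimum-norm interpolation of labels $y_j$ at distinct inputs. We write $f^{\backslash S}$ for the predictor trained without the points in $S\subseteq[n]$, and $f^{\backslash i}$ when $S=\{i\}$.

A *cardinal function* is the minimum-norm interpolant, on a finite set of distinct points, of the value 1 at one point and 0 at the others. Its values are also called kriging weights.

## 4 The Maximum Principle for Over-parameterized Networks

**Theorem 1.** *There are absolute constants $L_0$ and $C_*$ with the following property. Let $K$ be a ReLU kernel. Put $C_K=1$ if $K=K_L$ with $L\ge L_0$, and $C_K=C_*$ otherwise. Then for all $d$, $n$, inputs, convex losses, $\lambda\ge0$ and $S\subseteq[n]$,*
$$\|f-f^{\backslash S}\|_\infty\le C_K\sum_{i\in S}\big|f(\mathbf x_i)-f^{\backslash S}(\mathbf x_i)\big|.\tag{3}$$
*In particular, for $L\ge L_0$,*
$$\|f-f^{\backslash i}\|_\infty=\big|f(\mathbf x_i)-f^{\backslash i}(\mathbf x_i)\big|.$$
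*The same statements hold if the losses or labels in $S$ are replaced instead of deleted.*

To prove Theorem 1, we first show that (3) follows from a bound on cardinal functions. The exact bound comes from the following criterion.

**Theorem 2.** *Let $K$ be a strictly positive definite kernel on any set, with $K(\mathbf x,\mathbf x)=1$ and*
$$K^2\preceq2K.\tag{4}$$
*Then every cardinal function takes values in $[-1,1]$, and (3) holds with constant 1.*

The proof writes each value of a cardinal function as a Rayleigh quotient of a symmetric matrix. This matrix has an eigenvalue of modulus 1, and (4) bounds its squared Frobenius norm by 2. No eigenvalue can then exceed 1 in modulus. See Appendix A.

**Theorem 3.** *There is $L_0$ such that for every $L\ge L_0$, all Taylor coefficients in $t$ of $2K_L-K_L^2$ are nonnegative. Hence $K_L$ satisfies (4) in every dimension.*

The leading singularities of $2K_L$ and $K_L^2$ at $t=1$ cancel, so estimates up to constant factors cannot prove Theorem 3. We instead determine the sign of the jump of $2K_L-K_L^2$ across its branch cut (Appendix B). Finitely many kernels remain, and Appendix C treats them by a weighted inequality.

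The criterion also applies to classical kernels.

**Corollary 1.** *On $\mathbb R^d$, the conclusions of Theorem 2 hold for every kernel $\int_0^\infty e^{-p\|\mathbf x-\mathbf x'\|_2}\,\mu(\mathrm dp)$, where $\mu$ is a probability measure on $(0,\infty)$. For the Matérn kernel of smoothness $\nu$, the supremum of the absolute values of all cardinal functions is 1 if $\nu\le1/2$, and is infinite if $\nu>1/2$.*

The next result shows which features of Theorem 1 are needed. See Appendix D for the proof.

**Proposition 1.**

1. *Depth: for $K_1,K_2,K_3$, some cardinal function exceeds 1. Thus $L_0\ge4$.*
2. *Training the hidden layers: for $\Sigma_L$, the kernel obtained by training only the last layer, cardinal functions are not uniformly bounded. The same holds for every nonconstant kernel $\sum_kb_kt^k$ with $b_k\ge0$ and $\sum_kkb_k<\infty$.*
3. *Bias: for the two-layer kernel $t\kappa_0(t)$ without bias, cardinal functions are not uniformly bounded.*
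4. *Groups: for no ReLU kernel can the sum in (3) be replaced by an $\ell_p$ norm with $p>1$, even with a larger constant independent of $n$ and $d$.*

## 5 Error of the IHVP Method at the Worst Test Point

From now on, $\ell_j(z)=\frac12(z-y_j)^2$. Let $\mathbf K$ be the training kernel matrix, and define
$$\mathbf Q=(\mathbf K+\lambda\mathbf I)^{-1},\qquad \alpha(\mathbf x_i,\mathbf x)=\sum_jQ_{ij}K(\mathbf x_j,\mathbf x),\qquad A_i=\alpha(\mathbf x_i,\mathbf x_i)=1-\lambda Q_{ii}.$$
Let $r_i=f^{\backslash i}(\mathbf x_i)-y_i$. Block inversion gives the standard identities
$$r_i=-\frac{[\mathbf Q\mathbf y]_i}{Q_{ii}},\qquad f^{\backslash i}-f=r_i\,\alpha(\mathbf x_i,\cdot),\qquad f(\mathbf x_i)-y_i=(1-A_i)r_i.\tag{5}$$

For a test pair $(\mathbf x,y)$, put $e=f(\mathbf x)-y$ and $\alpha=\alpha(\mathbf x_i,\mathbf x)$. The true change in test loss and its IHVP estimate are
$$\mathcal I=\alpha r_ie+\tfrac12\alpha^2r_i^2,\qquad \hat{\mathcal I}=(1-A_i)\alpha r_ie$$
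(Zhang and Zhang 2022, Propositions 1 and 2). Their bound in terms of density assumes clustered data, a lower bound on $\lambda$, and evenly spread coefficients. The following bound needs none of these.

**Theorem 4.** *For every ReLU kernel, dataset and $\lambda>0$, we have $A_i\le\|\alpha(\mathbf x_i,\cdot)\|_\infty\le C_KA_i$. At every test point,*
$$|\mathcal I-\hat{\mathcal I}|\le A_i^2\Big(C_K|r_ie|+\tfrac12C_K^2r_i^2\Big).$$
*If $k$ training inputs satisfy $K(\mathbf x_i,\mathbf x_j)\ge1-\varepsilon$, then $A_i\le 1/k+2\varepsilon/\lambda$.*

**Remark:** For $L\ge L_0$, the number $A_i$ is both the relative error of IHVP for the change in prediction and the largest sensitivity of any prediction to $y_i$. In relative terms, IHVP is therefore least accurate on exactly the labels to which the network is most sensitive. Its worst absolute error for the change in prediction is exactly $A_i^2|r_i|$.

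## 6 Towards Understanding Influential Samples

### Influential Samples Increase Complexity

For $J\subseteq[n]$, let $\mathcal N(J)=\mathbf y_J^\top(\mathbf K_{JJ}+\lambda\mathbf I)^{-1}\mathbf y_J$. At $\lambda=0$ this is the square of the complexity used by Zhang and Zhang. They observed experimentally that groups of influential samples contribute the most to it. We prove that influence always forces such a contribution.

**Theorem 5.** *There is an absolute constant $C$ such that for every ReLU kernel, dataset, $\lambda\ge0$ and $S\subseteq[n]$,*
$$\sum_{i\in S}\|f-f^{\backslash i}\|_\infty^2\le C\big(\mathcal N([n])-\mathcal N([n]\setminus S)\big).$$
*One can take $C=2$ when $L\ge L_0$.*

In particular, at most $C\mathcal N([n])/\epsilon^2$ training points can individually change some prediction by $\epsilon$ or more.

### The Principle During Training

Let $f_\tau$ follow the kernel gradient flow
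$$\partial_\tau f_\tau=\sum_j\big(y_j-f_\tau(\mathbf x_j)\big)K(\cdot,\mathbf x_j)-\lambda f_\tau,\qquad f_0=0,$$
and let $f^{\backslash i}_\tau$ be the flow without the $i$-th point. The most influential samples change during training, but accumulated self-influence controls accumulated influence at every stopping time.

**Theorem 6.** *There is an absolute constant $C$ such that for every ReLU kernel, dataset, $\lambda\ge0$, $T>0$ and test point $\mathbf x$,*
$$\int_0^T\big|f_\tau(\mathbf x)-f_\tau^{\backslash i}(\mathbf x)\big|^2\mathrm d\tau\le C\int_0^T\big|f_\tau(\mathbf x_i)-f_\tau^{\backslash i}(\mathbf x_i)\big|^2\mathrm d\tau .$$

Theorems 4–6 are proved in Appendix D.

## 7 Conclusion

In a sufficiently deep ReLU network in the NTK regime, every training point has its largest influence on its own prediction. At smaller depths this holds up to an absolute constant. Our proofs give no numerical value for $L_0$ or $C_*$. Three questions remain: (1) What are the best values of these constants? (2) Does Theorem 6 hold with suprema over time in place of integrals? (3) Does any form of the principle survive feature learning?

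## References

- Basu, S.; Pope, P.; Feizi, S. 2021. Influence functions in deep learning are fragile. *ICLR*.
- Ben-Tal, A.; Teboulle, M. 1990. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- Bhatia, R. 1997. *Matrix Analysis*. Springer.
- Bietti, A.; Bach, F. 2021. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Bousquet, O.; Elisseeff, A. 2002. Stability and generalization. *JMLR* 2.
- Chen, L.; Xu, S. 2021. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*.
- Dellacherie, C.; Martínez, S.; San Martín, J. 2014. *Inverse M-Matrices and Ultrametric Matrices*. Springer.
- De Marchi, S.; Schaback, R. 2010. Stability of kernel-based interpolation. *Adv. Comput. Math.* 32.
- Feldman, V.; Zhang, C. 2020. What neural networks memorize and why. *NeurIPS*.
- Hampel, F. 1974. The influence curve and its role in robust estimation. *JASA* 69.
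- Hangelbroek, T.; Narcowich, F.; Ward, J. 2010. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.
- Hayou, S.; Doucet, A.; Rousseau, J. 2019. Mean-field behaviour of neural tangent kernel for deep neural networks. arXiv preprint.
- Huang, K.; Wang, Y.; Tao, M.; Zhao, T. 2020. Why do deep residual networks generalize better than deep feedforward networks? *NeurIPS*.
- Jacot, A.; Gabriel, F.; Hongler, C. 2018. Neural tangent kernel. *NeurIPS*.
- Koh, P. W.; Liang, P. 2017. Understanding black-box predictions via influence functions. *ICML*.
- Mayboroda, S.; Maz'ya, V. 2009. Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation. *Invent. Math.* 175.
- Mayboroda, S.; Maz'ya, V. 2014. Regularity of solutions to the polyharmonic equation in general domains. *Invent. Math.* 196.
- Rubinstein, I.; Hopkins, S. 2026. On the accuracy of Newton step and influence function data attributions. *ICML*.
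- Zhang, R.; Zhang, S. 2022. Rethinking influence functions of neural networks in the over-parameterized regime. *AAAI*; arXiv:2112.08297.

## Appendix A: Proofs of Theorem 2 and Corollary 1

The first lemma uses a determinantal averaging argument that goes back to Jacobi (see Ben-Tal and Teboulle 1990).

**Lemma 1.** *Suppose $K$ is strictly positive definite and all its cardinal functions are bounded by $C$ in absolute value. Then (3) holds with constant $C$, for deletion and for replacement.*

**Proof.** Deletion is replacement by the zero loss. For $\lambda>0$, the solution of (2) is $\sum_j\beta_jK(\cdot,\mathbf x_j)$ with $-\lambda\beta_j\in\partial\ell_j(f(\mathbf x_j))$. Subgradients are monotone. So the difference of the two predictors is $u=\sum_jc_jK(\cdot,\mathbf x_j)$ with
$$c_ju(\mathbf x_j)\le0\qquad(j\notin S).\tag{6}$$
This also holds for $\lambda=0$, since then $u(\mathbf x_j)=0$ for $j\notin S$.

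Merge repeated inputs, placing a merged index in $S$ if one of its members was in $S$. Discard the indices outside $S$ with $c_j=0$. Both steps preserve (6).

Set $\lambda_j=-u(\mathbf x_j)/c_j\ge0$ and $z_j=0$ outside $S$. Set $\lambda_j=0$ and $z_j=u(\mathbf x_j)$ on $S$. With $\mathbf A=\mathbf K+\operatorname{diag}(\lambda_j)$, we have $\mathbf A\mathbf c=\mathbf z$.

Let $\mathbf k=(K(\mathbf x,\mathbf x_j))_j$ and $\pi_J=\det\mathbf K_{JJ}\prod_{j\notin J}\lambda_j\ge0$. Expanding determinants in the $\lambda_j$ gives $\det\mathbf A=\sum_J\pi_J$ and
$$u(\mathbf x)\det\mathbf A=-\det\begin{pmatrix}\mathbf A&\mathbf z\\ \mathbf k^\top&0\end{pmatrix}=\sum_J\pi_J\,\mathbf k_J^\top\mathbf K_{JJ}^{-1}\mathbf z_J .$$
The entries of $\mathbf k_J^\top\mathbf K_{JJ}^{-1}$ are values of cardinal functions. Hence $|u(\mathbf x)|\le C\|\mathbf z\|_1$. ∎

**Proof of Theorem 2.** Take distinct points with kernel matrix $\mathbf K$, and put $\mathbf Q=\mathbf K^{-1}$. Let $\boldsymbol\phi_j\in\mathbb R^n$ have Gram matrix $\mathbf K$. Their dual basis $\boldsymbol\psi_j$ has Gram matrix $\mathbf Q$.

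Fix $i$ and put $c_j=Q_{ij}$. Define the symmetric matrix
$$\mathbf T=\sum_jc_j\boldsymbol\phi_j\boldsymbol\phi_j^\top-\boldsymbol\psi_i\boldsymbol\phi_i^\top-\boldsymbol\phi_i\boldsymbol\psi_i^\top .$$
Since $\boldsymbol\phi_j^\top\boldsymbol\psi_i=\delta_{ij}$,
$$\mathbf T\boldsymbol\psi_i=Q_{ii}\boldsymbol\phi_i-\boldsymbol\psi_i-Q_{ii}\boldsymbol\phi_i=-\boldsymbol\psi_i .$$
Using $\|\boldsymbol\phi_i\|_2=1$, condition (4), and $\mathbf c^\top\mathbf K\mathbf c=Q_{ii}$, we get
$$\|\mathbf T\|_F^2=\mathbf c^\top(\mathbf K\circ\mathbf K)\mathbf c-4Q_{ii}+(2Q_{ii}+2)\le2 .$$
One eigenvalue is $-1$, so the squares of the others sum to at most 1. Thus $\|\mathbf T\|_2=1$. For $j\ne i$ it follows that
$$|Q_{ij}|=|\boldsymbol\psi_j^\top\mathbf T\boldsymbol\psi_j|\le\|\boldsymbol\psi_j\|_2^2=Q_{jj}.$$

By block inversion, $-Q_{ij}/Q_{jj}$ is the value at $\mathbf x_j$ of the cardinal function of $\mathbf x_i$ on the points other than $\mathbf x_j$. The points were arbitrary, so every cardinal function is bounded by 1. Lemma 1 gives (3). ∎

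**Proof of Corollary 1.** Let $\rho=\|\mathbf x-\mathbf x'\|_2$. The subordination formula
$$e^{-p\rho}=\frac1{2\sqrt\pi}\int_0^\infty p\,e^{-p^2/(4v)}e^{-v\rho^2}v^{-3/2}\,\mathrm dv$$
writes $K$ as a mixture of Gaussian kernels, so $K$ is strictly positive definite. Moreover,
$$2K-K^2=\iint\big(e^{-p\rho}+e^{-q\rho}-e^{-(p+q)\rho}\big)\,\mu(\mathrm dp)\mu(\mathrm dq).$$
The integrand is a nonnegative mixture of Gaussian kernels, because
$$pe^{-p^2/(4v)}+qe^{-q^2/(4v)}\ge(p+q)e^{-(p+q)^2/(4v)}.$$
This proves (4).

At unit length scale, the Matérn kernel is $e^{-\rho}$ for $\nu=1/2$. For $0<\nu<1/2$ it is proportional to $\int_1^\infty e^{-p\rho}(p^2-1)^{-\nu-1/2}\mathrm dp$, by the standard integral for the modified Bessel function of order $-\nu$. Both cases are covered above.

For $\nu>1/2$, restrict to a line, where $K(\mathbf x_p,\mathbf x_q)=k(p-q)$ and $1-k(h)=o(h)$. The interpolant of the values $\pm1$ at $\mathbf x_{\pm h}$ is a difference of two cardinal functions. Its value at $\mathbf x_q$ is
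$$\frac{k(q-h)-k(q+h)}{1-k(2h)}.\tag{7}$$
This is unbounded as $h\to0$ whenever $k$ has nonzero derivative at $q$. ∎

## Appendix B: Proof of Theorem 3

In this appendix $t$ is complex. The functions $\kappa_0,\kappa_1$ are nonconstant power series whose coefficients are nonnegative and sum to 1. So for $|s|<1$, both $\Sigma_l$ and $\Theta_l$ are power series in $s$ with nonnegative coefficients. They satisfy $|\Sigma_l|<1$ and $|\Theta_l|\le l+1$.

### The Recursion Near $t=1$

The equation $\cos\chi(\theta)=(1-\theta/\pi)\cos\theta+\pi^{-1}\sin\theta$ defines, near 0, a holomorphic function
$$\chi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$$
with real coefficients. If $\Sigma_l=\cos\theta_l$ with $\theta_l$ small and $\operatorname{Re}\theta_l>0$, then $\theta_{l+1}=\chi(\theta_l)$ and $\kappa_0(\Sigma_l)=1-\theta_l/\pi$. We use these formulas to continue (1) to all small $\theta_l$.

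In the variable $v_l=3\pi/\theta_l$, the recursion reads
$$v_{l+1}=v_l+1+\frac{\mu}{v_l}+O(|v_l|^{-2}),\qquad \Theta_{l+1}=\Big(1-\frac3{v_l}\Big)\Theta_l+1+O(|v_l|^{-2}),\tag{8}$$
where $\mu$ is a real constant. In particular,
$$(v_{l+1}/v_l)^3(1-3/v_l)=1+O(|v_l|^{-2}).\tag{9}$$

**Lemma 2.** *There is $R$ with the following property. Suppose that at some index $m$, the value $\omega=v_m$ satisfies $\operatorname{Re}\omega\ge0$ and $|\omega|\ge R$, and that $|\Theta_m|\le m+2$. Then (8) is defined at all later indices. For $L>m$, with constants depending only on $m$:*

- *(a) $|v_L-\omega-(L-m)|\le(L-m)/4$.*
- *(b) $\operatorname{Im}v_L=\operatorname{Im}\omega+O(1)$.*
- *(c) $\Theta_L=\frac14(v_L-\omega^4/v_L^3)+O(1)$.*
- *(d) If $|\omega|\le M$, then $\Theta_L=\frac14(L+\mu\log L)+O_M(1)$.*

**Proof.** Choose $R$ so that $|v_{l+1}-v_l-1|\le1/4$ whenever $|v_l|\ge3R/4$. Since $|\omega+j|\ge\max(|\omega|,j)$, induction gives (a) and shows that $|v_{m+j}|$ is comparable to $|\omega|+j$. Summing (8) then gives
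$$v_{m+j}=\omega+j+O(\log(2+j)).$$
It follows that
$$|\operatorname{Im}(1/v_{m+j})|=O\Big(\frac{|\omega|+\log(2+j)}{(|\omega|+j)^2}\Big).$$
The sum of these terms over $j$ is $O(1)$. Summing the imaginary part of (8) proves (b).

For (c), put $D_l=v_l^3(\Theta_l-v_l/4)$. By (8),
$$\Theta_{l+1}-v_{l+1}/4=(1-3/v_l)(\Theta_l-v_l/4)+O(|v_l|^{-1}).$$
Together with (9), this gives $D_{l+1}=(1+O(|v_l|^{-2}))D_l+O(|v_l|^2)$. We have $\sum_{l\ge m}|v_l|^{-2}=O(1/|\omega|)$ and $D_m=-\omega^4/4+O(|\omega|^3)$. Hence $D_L=-\omega^4/4+O(|v_L|^3)$, which is (c).

If $|\omega|\le M$, then $1/v_{m+j}=1/j+O_M(j^{-2}\log(2+j))$ for $j\ge1$. Summing (8) gives $v_L=L+\mu\log L+O_M(1)$, and (d) follows from (c). ∎

### Continuation to a Slit Disc

Near $t=1$ we have $\theta_0=2\arcsin(\frac12\sqrt{1-t})$, where the square root has nonnegative real part. So there is $\eta>0$ such that Lemma 2 applies with $m=0$ whenever $0<|t-1|\le\eta$. This includes both sides of the cut $t>1$.

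For $|s|<1$, nonnegativity of the coefficients gives $|1-\Sigma_m|\le2(1-\Sigma_m|_{s=0})$. The right side tends to 0, because $\kappa_1(s)>s$ on $[0,1)$. Hence Lemma 2 applies, with one fixed $m$, throughout $|s|<1$.

For small $\delta\in(0,1/2)$, the regions $|t-1|<\eta$ and $|s|<1$ cover the disc $|t|\le1+\delta$. Thus every ReLU kernel continues to this disc slit along $[1,1+\delta]$, with continuous boundary values on each side.

Let $F$ be a ReLU kernel or $E_L=2K_L-K_L^2$. For $k\ge1$, Cauchy's formula gives its $k$-th Taylor coefficient as
$$[t^k]F=\frac1\pi\int_1^{1+\delta}\frac{\operatorname{Im}F(t+\mathrm i0)}{t^{k+1}}\,\mathrm dt+O\Big((1+\delta)^{-k}\sup_{|t|=1+\delta}|F(t)-F(0)|\Big).\tag{10}$$

On the part of the disc where $|t-1|\ge\delta$, the value $\omega$ is bounded. There, Lemma 2(d) gives
$$K_L(t)=K_L(0)+O_\delta(1/L),\qquad K_L(0)\to1/4.\tag{11}$$
So for $F=K_L$ or $E_L$, the error term in (10) is $O_\delta(L^{-1}(1+\delta)^{-k})$.

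### The Sign on the Cut

On the upper side of the cut, $v_0=\mathrm iy$ with $y>0$. The smallest value of $y$ tends to infinity as $\delta\to0$. Since $E_L=1-(1-K_L)^2$,
$$\operatorname{Im}E_L=2\operatorname{Re}(1-K_L)\operatorname{Im}K_L .$$

*The range $y\le L/2$.* Lemma 2(a) gives $3L/4\le|v_L|\le7L/4$, so $|v_0^4/v_L^3|\le8y/27$. Parts (b) and (c) yield
$$\operatorname{Im}\Theta_L\ge\tfrac{19}{108}y-O(1),\qquad|\Theta_L|\le0.48L+O(1),$$
with absolute constants. Now fix $\delta$ so small that the first bound is at least 1. For large $L$ we have $|K_L|\le1/2$, and therefore
$$\operatorname{Im}E_L\ge\operatorname{Im}K_L\ge1/(L+1).\tag{12}$$

*The range $y\ge L/2$.* Put $\xi=L/v_0=L\theta_0/(3\pi)$. Let $\xi$ range over the disc $|\xi|\le1/2$ together with the segment $[-2\mathrm i,0]$.

For $0\le l\le L$ we have $|v_0+l|\ge L/4$. For large $L$, induction in (8) gives $v_l=v_0+l+O(1)$. Unrolling (1) and using (9),
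$$\Theta_L=\sum_{l=0}^L\Sigma_l\prod_{j=l}^{L-1}\Big(1-\frac3{v_j}\Big)=\sum_{l=0}^L\Big(\frac{v_0+l}{v_0+L}\Big)^3\big(1+O(1/L)\big).$$
So $K_L$ converges uniformly to
$$\Phi(\xi)=\int_0^1\Big(\frac{1+p\xi}{1+\xi}\Big)^3\mathrm dp=\frac{1+\zeta+\zeta^2+\zeta^3}{4}=\frac14+\frac{1-\zeta^3}{4\xi},\qquad\zeta=\frac1{1+\xi}.$$

On the cut, $\xi=-\mathrm iq$ with $0<q\le2$, and $|\zeta|<1$. Hence
$$\operatorname{Re}(1-\Phi)>0,\qquad\operatorname{Im}\Phi=\frac{1-\operatorname{Re}\zeta^3}{4q}>0 .$$
Since $\Phi=1-\frac32\xi+\frac52\xi^2+O(\xi^3)$, both $\operatorname{Re}(1-\Phi)/q^2$ and $\operatorname{Im}\Phi/q$ have positive lower bounds on $(0,2]$.

As a function of $\xi$, $K_L$ is holomorphic in $|\xi|<1/2$, has real coefficients, and equals 1 at $\xi=0$. By Cauchy's estimates, the corresponding two ratios for $K_L$ converge uniformly on $(0,2]$, including near $q=0$.

Combining the two ranges, $\operatorname{Im}K_L$ and $\operatorname{Im}E_L$ are positive on the whole cut for all large $L$.

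### The Coefficients

Write $K_L=\sum b_kt^k$ and $E_L=\sum e_kt^k$. Below, $c$ and $C$ are positive constants independent of $L$.

For large $L$, (12) holds on $[1+\delta/4,1+\delta/2]$. By (10),
$$\min(b_k,e_k)\ge L^{-1}\big(c(1+\delta/2)^{-k}-C(1+\delta)^{-k}\big).$$
So there is $k_0\ge1$, independent of $L$, such that $e_k>0$ for all $k\ge k_0$ and $b_{k_0}\ge c/L$.

Now let $1\le k<k_0$. Write $K_L=\sum_m\beta_ms^m$ with $\beta_m\ge0$, so that $b_k=\sum_m\beta_m2^{-m}\binom mk$. By Cauchy–Schwarz,
$$b_{k_0}^2\le\Big(\sum_{m\ge k_0}\beta_m2^{-m}\Big)\sum_{m\ge k_0}\beta_m2^{-m}\binom m{k_0}^2\le Cb_k\sum_m\beta_m\big((3/4)^m-2^{-m}\big).$$
The last sum is $K_L(1/2)-K_L(0)$, which is $O(1/L)$ by (11). Thus $b_k\ge c/L$.

Cauchy's estimates on $|t|=1/2$ and (11) give $b_j=O(1/L)$ for $1\le j<k_0$. Since $b_0\to1/4$,
$$e_k=2(1-b_0)b_k-\sum_{0<j<k}b_jb_{k-j}\ge c/L-C/L^2>0$$
for large $L$. Finally, $e_0=b_0(2-b_0)\ge0$. Each $(\mathbf x^\top\mathbf x')^k$ is PSD, so (4) follows. ∎

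## Appendix C: Proof of Theorem 1

**Lemma 3.** *Each fixed ReLU kernel $K=\sum b_kt^k$ has $b_k>0$ for all $k$, and $b_k=bk^{-3/2}+O(k^{-5/2})$ for some $b>0$. It is strictly positive definite, and $K^2\lesssim K$ uniformly in $d$.*

**Proof.** Near $t=1$, $K$ is a holomorphic function of $\sqrt{1-t}$ with real coefficients. Its linear coefficient is $-L/(2\pi)$ for $K_L$ and $-1/\pi$ for $K_*$. Hence $\operatorname{Im}K(1+x+\mathrm i0)=c\sqrt x+O(x^{3/2})$ with $c>0$. Inserting this into (10) and evaluating the Beta integrals gives the asymptotics.

Thus $K$ is not a polynomial. It has nonnegative coefficients in $s=(1+t)/2$, so every $b_k$ is positive. Strict positive definiteness follows because polynomials interpolate arbitrary values at distinct points. Finally, $b_k$ is comparable to $(k+1)^{-3/2}$, so $\sum_jb_jb_{k-j}\le Cb_k$. ∎

Fix a point $\mathbf o$. Put $g=K(\cdot,\mathbf o)$, $\gamma=1-g$ and $G=K-gg'$. The kernel $G$ is a Schur complement, so it is PSD.

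**Lemma 4.** *There are absolute constants $\sigma_0,C_0$ with the following property. For every ReLU kernel and every $\mathbf o$, there is a function $a$ with $0\le a\le4$ and $a(\mathbf o)=0$ such that*
$$G(\mathbf x,\mathbf x)\le C_0a(\mathbf x),\qquad aa'gg'\preceq C_0W,\qquad\text{where }W=(a+a'+2\sigma_0aa')G .$$

**Proof.** First suppose that (4) holds. Put $E=2K-K^2$, $h=E(\cdot,\mathbf o)$ and $a=2\gamma$. Expanding both sides verifies
$$(a+a')G=(E-hh')+G^2+2\gamma\gamma'G+\tfrac12aa'gg'.$$
All four terms are PSD, the first because $E$ is PSD and $E(\mathbf o,\mathbf o)=1$. Also $G(\mathbf x,\mathbf x)=1-g^2\le a$. So $C_0=2$ works with any $\sigma_0\ge0$.

By Theorem 3, only finitely many kernels remain. Increasing $\sigma_0$ or $C_0$ preserves the claim. It therefore suffices to treat one fixed kernel, with constants independent of $d$ and $\mathbf o$.

*Step 1: the distance kernel.* Put $a(\mathbf x)=\|\mathbf x-\mathbf o\|_2$ and $\rho=\|\mathbf x-\mathbf x'\|_2=\sqrt{2-2t}$. Define the PSD kernels
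$$T_k=\langle\mathbf x^{\otimes k}-\mathbf o^{\otimes k},\ \mathbf x'^{\otimes k}-\mathbf o^{\otimes k}\rangle,\qquad P=T_1=\tfrac12(a^2+a'^2-\rho^2).$$
The binomial series for $(1-t)^{1/2}$ and $(1-t)^{3/2}$ give
$$B:=\tfrac12(a+a'-\rho)=\sum_{k\ge1}p_kT_k,\qquad V:=\rho^3-a^3-a'^3+5P=\sum_{k\ge1}q_kT_k .$$
Here $p_k,q_k>0$, $p_k=(8\pi)^{-1/2}k^{-3/2}+O(k^{-5/2})$, and $q_k$ is comparable to $k^{-5/2}$. In particular, $P\lesssim B$ and $V\lesssim B$.

The following are polynomial identities in $a,a',\rho$:
$$(a+a')B=B^2+\tfrac12(aa'+P),$$
$$V=3aa'B+3PB-2B^3-3(a+a')P+5P .$$
Let $N=(a+a'+aa')B$. By the first identity, each of $B^2$, $aa'$, $P$ and $aa'B$ is $\lesssim N$.

We also have $PB\lesssim B^2$ and $aa'P\lesssim aa'B$. Since $(1+a)(1+a')P\succeq0$, we have $-(a+a')P\preceq P+aa'P$. The second identity now gives $V\lesssim N$.

*Step 2: comparison with $G$.* Put $K^\circ=\sum_{k\ge1}b_kT_k$, so that $G=K^\circ-\gamma\gamma'$. Let $\gamma_k=1-(\mathbf x^\top\mathbf o)^k$. Then
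$$\gamma=\sum_{k\ge1}b_k\gamma_k,\qquad a/2=\sum_{k\ge1}p_k\gamma_k .$$
Projection onto the unit vector $\mathbf o^{\otimes k}$ shows that $\gamma_k\gamma_k'\preceq T_k$. By Cauchy–Schwarz, any $h=\sum h_k\gamma_k$ with summable coefficients satisfies
$$hh'\preceq\Big(\sum|h_k|\Big)\sum|h_k|T_k.\tag{13}$$
Taking $h=\gamma$ gives $\gamma\gamma'\preceq(1-b_0)K^\circ$. With Lemma 3, this shows that $B\lesssim G\lesssim B$ and $\gamma\gamma'\lesssim B$. In particular, $G(\mathbf x,\mathbf x)\le Ca(\mathbf x)$.

By Lemma 3, there is $\beta>0$ with $|b_k-\beta p_k|\le Cq_k$. Taking $h=\gamma-\beta a/2$ in (13) gives $\gamma\gamma'\lesssim aa'+V\lesssim N$.

Splitting $b_k-\beta p_k$ into positive and negative parts, we can therefore write $G=\beta B+Z_+-Z_-$, where $Z_\pm\succeq0$ and $Z_-$ includes $\gamma\gamma'$. For some $C_1$, the sum $Z=Z_++Z_-$ satisfies both $Z\preceq C_1N$ and $Z\preceq C_1B$.

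*Step 3: absorbing the remainder.* For $\epsilon>0$, the kernels $(\epsilon\pm a)(\epsilon\pm a')Z_\pm$ are PSD. Hence
$$(a+a')G\succeq\beta(a+a')B-\epsilon Z-\epsilon^{-1}aa'Z\succeq(\beta-\epsilon C_1)N-(\beta+C_1/\epsilon)aa'B .$$
Take $\epsilon=\beta/(2C_1)$, and choose $\sigma_0$ with $2\sigma_0G\succeq(\beta+C_1/\epsilon)B$. Then $W\succeq\beta N/2$. Finally,
$$aa'gg'\preceq2aa'+2aa'\gamma\gamma'\lesssim N\lesssim W.\qquad∎$$

**Lemma 5.** *There is an absolute constant $C$ with the following property. For every ReLU kernel and all points $\mathbf o,\mathbf x$, there is a function $w\ge0$ with $w(\mathbf o)=0$ such that every finite sum $u=\sum_jc_jK(\cdot,\mathbf x_j)$ satisfies*
$$u(\mathbf x)^2\le Cu(\mathbf o)^2+\sum_jw(\mathbf x_j)\,c_j\,u(\mathbf x_j).\tag{14}$$

**Proof.** We have $u=u(\mathbf o)g+\sum_jc_jG(\cdot,\mathbf x_j)$ and $|g|\le1$. If $a(\mathbf x)=0$, then $G(\mathbf x,\cdot)=0$ and $w=0$ works.

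Otherwise, write $a_j=a(\mathbf x_j)$ and put
$$\sigma=2\sigma_0+\frac1{a(\mathbf x)},\qquad\tilde c_j=\frac{c_j}{1+\sigma a_j},\qquad\mathcal E=\sum_{j,k}\tilde c_j\tilde c_kW(\mathbf x_j,\mathbf x_k).$$
The kernel $W$ is PSD by Lemma 4. Symmetrizing, and then using $\sigma\ge\sigma_0$ and Lemma 4, gives
$$\begin{aligned}\sum_ja_j\tilde c_ju(\mathbf x_j)&=u(\mathbf o)\sum_j\tilde c_ja_jg(\mathbf x_j)+\frac12\sum_{j,k}\tilde c_j\tilde c_k(a_j+a_k+2\sigma a_ja_k)G(\mathbf x_j,\mathbf x_k)\\&\ge-|u(\mathbf o)|\sqrt{C_0\mathcal E}+\mathcal E/2\ \ge\ \mathcal E/4-C_0u(\mathbf o)^2 .\end{aligned}$$

By the choice of $\sigma$, we have $W(\mathbf x,\mathbf x_j)=a(\mathbf x)(1+\sigma a_j)G(\mathbf x,\mathbf x_j)$. Cauchy–Schwarz for $W$ yields
$$\big(u(\mathbf x)-g(\mathbf x)u(\mathbf o)\big)^2\le\frac{W(\mathbf x,\mathbf x)}{a(\mathbf x)^2}\,\mathcal E\le(2+8\sigma_0)C_0\,\mathcal E .$$
The two estimates give (14), with $w=8(2+8\sigma_0)C_0\,a/(1+\sigma a)$. ∎

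**Proof of Theorem 1.** For $L\ge L_0$, combine Theorems 2 and 3. For the other kernels, apply (14) to a cardinal function of the point $\mathbf o$. Every term of the sum vanishes, so the function is bounded by $C_*=\sqrt C$. Lemma 1 completes the proof. ∎

## Appendix D: Proofs of Proposition 1 and Theorems 4–6

**Proof of Proposition 1.**

(1) With $\theta=\theta_0$, we have $\theta_j=\theta-j\theta^2/(3\pi)+O(\theta^3)$. Substituting into $\Theta_L=\sum_l\cos\theta_l\prod_{j=l}^{L-1}(1-\theta_j/\pi)$ gives
$$K_L=1-\beta_1\theta-\beta_2\theta^2+O(\theta^3),\qquad\beta_1=\frac L{2\pi},\quad\beta_2=\frac12-\frac{5L(L-1)}{18\pi^2}.$$
Take three equally spaced points on a great circle. The augmented inputs have angles $\theta$ and $2\theta+O(\theta^3)$, with kernel values $k_1$ and $k_2$. On the first two points, the cardinal function of the middle one has the following value at the third:
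$$\frac{k_1(1-k_2)}{1-k_1^2}=1+\Big(\frac{\beta_2}{\beta_1}-\frac{\beta_1}2\Big)\theta+O(\theta^2).$$
For $L\le3$, we have $\beta_2>0.33$ and $\beta_1^2/2<0.12$. So the value exceeds 1 for small $\theta$.

(2) On a great circle, the normalized kernel is $k(h)=\sum b_j\cos^jh$. It satisfies $1-k(h)=O(h^2)$ and has nonzero derivative at $\pi/4$. Hence (7) is unbounded. The kernel $\Sigma_L$ qualifies because $\kappa_1$ has derivative 1 at $s=1$.

(3) Here $K(\mathbf x,\mathbf z)-K(-\mathbf x,\mathbf z)=\mathbf x^\top\mathbf z$. So $u(\mathbf x)-u(-\mathbf x)$ is linear for every interpolant $u$. Take the four points $\pm\mathbf x_1,\pm\mathbf x_2$, with $\mathbf x_1$ close to $\mathbf x_2$. Their kernel matrix is invertible, because the odd part $t/2$ and the even part $t\arcsin(t)/\pi$ are both nonsingular on $\{\mathbf x_1,\mathbf x_2\}$.

For the cardinal function of $\mathbf x_1$, this linear function equals 1 at $\mathbf x_1$ and 0 at $\mathbf x_2$. Thus $2\|u\|_\infty\ge1/\|\mathbf x_1-\mathbf x_2\|_2$.

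(4) Let $\mathbf e_0,\dots,\mathbf e_m$ be orthonormal. For $j\in[m]$, give the label $\pm1$ to $\mathbf z_j^\pm=\cos h\,\mathbf e_j\pm\sin h\,\mathbf e_0$. By symmetry, the interpolant is a multiple of $\sum_j(K(\cdot,\mathbf z_j^+)-K(\cdot,\mathbf z_j^-))$. Writing $K$ as a function of $t$,
$$f(\mathbf e_0)=\frac{m\,[K(\sin h)-K(-\sin h)]}{1-K(\cos2h)+(m-1)[K(\sin^2h)-K(-\sin^2h)]}.$$
We have $1-K(\cos2h)=\beta h+O(h^2)$ for some $\beta>0$. So $f(\mathbf e_0)\to2mb_1/\beta$ as $h\to0$. Deleting all the points changes this prediction by order $m$, while the changes at the deleted points have $\ell_p$ norm $(2m)^{1/p}$. ∎

**Proof of Theorem 4.** The function $\alpha(\mathbf x_i,\cdot)$ is the change in $f$ when $y_i$ is raised by 1. So Theorem 1 gives the first claim. The second follows from
$$\mathcal I-\hat{\mathcal I}=A_i\alpha r_ie+\tfrac12\alpha^2r_i^2.$$
For the third, note that
$$\lambda A_i=[\mathbf K-\mathbf K\mathbf Q\mathbf K]_{ii}=\min_{\mathbf z}\ \Big\|K(\cdot,\mathbf x_i)-\sum_jz_jK(\cdot,\mathbf x_j)\Big\|_{\mathbb H}^2+\lambda\|\mathbf z\|_2^2 .$$
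Following Zhang and Zhang, take $z_j=1/k$ on the $k$ nearby inputs and $z_j=0$ elsewhere. By convexity, the objective is then at most $2\varepsilon+\lambda/k$. ∎

Theorem 5 needs one matrix inequality.

**Lemma 6.** *For every positive definite $\mathbf M$ and every vector $\mathbf c$,*
$$\sum_j\big(c_j/[\mathbf M^{-1}]_{jj}\big)^2\le\mathbf c^\top(\mathbf M\circ\mathbf M)\mathbf c .$$

**Proof.** Let $\boldsymbol\phi_j$ be a basis with Gram matrix $\mathbf M$. Its dual basis has Gram matrix $\mathbf R=\mathbf M^{-1}$. The right side equals $\|\mathbf T\|_F^2$, where $\mathbf T=\sum_jc_j\boldsymbol\phi_j\boldsymbol\phi_j^\top$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathbf T$.

For an index set $J$, let $\boldsymbol\Psi_J$ have the corresponding dual vectors as columns. Then $\mathbf U=\boldsymbol\Psi_J\mathbf R_{JJ}^{-1/2}$ has orthonormal columns. By Hadamard's determinant inequality,
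$$\prod_{j\in J}\frac{|c_j|}{R_{jj}}\le\frac{\prod_{j\in J}|c_j|}{\det\mathbf R_{JJ}}=|\det(\mathbf U^\top\mathbf T\mathbf U)|\le s_1\cdots s_{|J|}.$$
So the numbers $|c_j|/R_{jj}$ are weakly log-majorized by the $s_j$. This implies that their sum of squares is at most $\sum_js_j^2$ (Bhatia 1997, Chapter II). ∎

**Proof of Theorem 5.** By Theorem 3 and Lemma 3, $K^2\preceq C_2K$ for an absolute constant $C_2\ge2$. For $L\ge L_0$ we may take $C_2=2$. With $\mathbf A=\mathbf K+\lambda\mathbf I$,
$$\mathbf A\circ\mathbf A=\mathbf K\circ\mathbf K+(2+\lambda)\lambda\mathbf I\preceq(C_2+\lambda)\mathbf A .$$

Put $\mathbf c=[\mathbf Q\mathbf y]_S$ and $\mathbf M=(\mathbf Q_{SS})^{-1}$. Block inversion gives
$$\mathcal N([n])-\mathcal N([n]\setminus S)=\mathbf c^\top\mathbf M\mathbf c.$$
The matrix $\mathbf M$ is a Schur complement of $\mathbf A$. Padded with zeros, it is therefore at most $\mathbf A$. Also, some extension $\mathbf z$ of $\mathbf c$ satisfies $\mathbf z^\top\mathbf A\mathbf z=\mathbf c^\top\mathbf M\mathbf c$. By (5), Lemma 6 and the Schur product theorem,
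$$\sum_{i\in S}r_i^2\le\mathbf c^\top(\mathbf M\circ\mathbf M)\mathbf c\le\mathbf z^\top(\mathbf A\circ\mathbf A)\mathbf z\le(C_2+\lambda)\,\mathbf c^\top\mathbf M\mathbf c .$$

Theorem 1 and (5) give $\|f-f^{\backslash i}\|_\infty\le C_KA_i|r_i|$. Since $Q_{ii}\ge1/(1+\lambda)$, we have $A_i\le1/(1+\lambda)$. The claim follows with $C=C_K^2C_2$. ∎

**Proof of Theorem 6.** Write $u_\tau=f_\tau-f_\tau^{\backslash i}=\sum_jc_j(\tau)K(\cdot,\mathbf x_j)$. For $j\ne i$, the coefficients can be chosen to satisfy $\dot c_j=-u_\tau(\mathbf x_j)-\lambda c_j$ and $c_j(0)=0$. Hence
$$\int_0^Tc_j\,u_\tau(\mathbf x_j)\,\mathrm d\tau=-\tfrac12c_j(T)^2-\lambda\int_0^Tc_j^2\,\mathrm d\tau\le0 .$$
Apply (14) with $\mathbf o=\mathbf x_i$. The weight $w$ is nonnegative, does not depend on $\tau$, and vanishes at $\mathbf x_i$. Integrating over $[0,T]$ proves the theorem. ∎
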